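\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Rd}{\mathbb R^d}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\B}{\mathcal B}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hp}{\widehat p}
\newcommand{\hf}{\widehat f}
\newcommand{\he}{\widehat\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Exact uniform rates and asymptotic normality of a recursive error density estimator in functional autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recursive residual-based estimator of the innovation density that Hilgert and Portier proposed for nonparametric autoregression in $\Rd$. With a measurable autoregression function and an integrable noise, it is strongly uniformly consistent if and only if the density is uniformly continuous. Under H\"older conditions we find its exact worst-case exponent of convergence, with no lower bound on the tails. For Lipschitz autoregression functions and noises with $m\ge2$ moments, the central limit theorem can be guaranteed on the whole bandwidth range of an observed sample if and only if $m\ge d$. A trimming rule that does not depend on the model removes this condition.
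\end{abstract}

\section{Introduction}

The validation of a time series model often rests on the distribution of its innovations. These are not observed, so their density is estimated from residuals, and one would like to know how much accuracy is lost in this way. For parametric autoregression, suitable conditions ensure that nothing is lost to first order: see Liebscher \cite{Lie} and Kato \cite{Kato}.

In nonparametric regression with independent data and a scalar noise, Efromovich \cite{Efr} attained the integrated risk of an observed sample under smoothness assumptions. Devroye et al.\ \cite{Dev} and Gy\"orfi and Walk \cite{GW1} proved $L^1$ consistency for arbitrary densities. For twice differentiable densities, Samb \cite{Samb} obtained the pointwise rate $n^{-2/5}$ with at most two covariates. Gy\"orfi and Walk \cite{GW2} showed that a partitioning estimate leaves the rate unchanged with at most three. For nonparametric autoregression, M\"uller, Schick and Wefelmeyer \cite{MSW} expanded the residual distribution function. For the density in this model, the closest work, and the best that we know of, is that of Hilgert and Portier \cite{HP}.

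\bigskip
The model is
\begin{equation}\label{model}
X_n=f(X_{n-1})+\eps_n\qquad(n\ge1).
\end{equation}
The function $f:\Rd\to\Rd$ is unknown. The $\eps_n$ are i.i.d., integrable, centered and independent of $X_0$, with unknown density $p$. Let $K$ be a kernel, $K_a=a^{-d}K(\cdot/a)$ and $\alpha,\beta\in\,]0,1/d[$. Put $b_n=n^{-\beta}$, and let $(a_n)$ be positive, nonincreasing and regularly varying with index $-\alpha$. The kernel density estimator (KDE) of \cite{HP}, where $a_n=n^{-\alpha}$, is defined by
\[
\hf_n(x)=\frac{\sum_{j=1}^{n-1}K_{b_j}(X_j-x)X_{j+1}}{\sum_{j=1}^{n-1}K_{b_j}(X_j-x)},
\qquad
\hp_n(y)=\frac1n\sum_{i=1}^nK_{a_i}(\he_i-y),
\]
with $\he_i=X_i-\hf_{i-1}(X_{i-1})$ and $0/0=0$. Thus $\he_i=\eps_i-\pi_{i-1}$, where $\pi_i=\hf_i(X_i)-f(X_i)$ is the prediction error.

Hilgert and Portier prove strong uniform consistency and a central limit theorem (CLT). They assume that $f$ and $p$ have bounded continuous derivatives, that the noise has more than two moments, and that $p$ obeys a lower bound at infinity. In all their examples, the Gaussian one included, the rate is slower than $n^{-1/(4(d+1))}$. They also point out that their CLT falls far short of the range $\alpha>1/(d+2)$ available for an observed sample.

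\bigskip
We determine the true exponent of $\hp_n$. For Lipschitz $f$, the loss disappears when the noise has $d$ moments, and it can really occur otherwise. In the latter case we remove it with the trimmed estimator
\begin{equation}\label{trim}
\check p_n(y)=\frac{\sum_{i=1}^n\chi_{i-1}K_{a_i}(\he_i-y)}{\sum_{i=1}^n\chi_{i-1}},
\qquad \chi_i=\ind_{\{\|X_i\|\le v_i\}},\quad v_i=e^{\sqrt{\log(i+1)}}.
\end{equation}
Discarding residuals according to the covariate is a known device, used with a fixed set in \cite{Samb}. The truncated estimator of \cite{HP} keeps these residuals, and its threshold depends on the tails of $p$.

We start from the martingale decomposition of \cite{HP} and add three arguments. First, the error of $\hf_n$ is integrated against the law of the process, by a covering argument of the kind used in \cite{DW}. Second, the prediction errors cancel to first order when they are summed; compare \cite{GW2} for independent data. Third, the residuals are coupled with a new i.i.d.\ sample. This replaces the usual comparison with the true innovations, which breaks down when $\|\pi_{i-1}\|$ is much larger than $a_i$.

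\bigskip
Section 2 lists the assumptions. Section 3 treats the prediction errors, and Section 4 the density estimators. The main proofs are in the appendices.

\section{Model assumptions and properties}

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $\F_n=\sigma(X_0,\eps_1,\dots,\eps_n)$. Consistency needs two assumptions.

\medskip\noindent
{\sc Assumption [H1]}. {\it The function $f$ is Borel, and $\|f(x)\|\le c_f\|x\|+C_f$ with $c_f<1$.}

\medskip\noindent
{\sc Assumption [H2]}. {\it The kernel $K$ is a Lipschitz probability density with compact support.}

\medskip
Sum the inequalities $\|X_i\|\le c_f\|X_{i-1}\|+C_f+\|\eps_i\|$, and recall that $\hf_i$ is zero or a convex combination of observations. This gives, almost surely,
\begin{equation}\label{stab}
\sum_{i\le n}\|X_i\|=O(n),\qquad \max_{i\le n}\bigl(\|\pi_i\|+\|\he_i\|\bigr)=O(n).
\end{equation}

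\subsection{Assumptions for the rates}

Fix $m\ge2$, $s\in\,]0,1]$ and $r\in[1,2]$.

\medskip\noindent
{\sc Assumption [H3]}. {\it $\E\|\eps_1\|^m<\infty$.}

\medskip\noindent
{\sc Assumption [H4]}. {\it $\|f(x)-f(x')\|\le C\|x-x'\|^s$ whenever $\|x-x'\|\le1$.}

\medskip\noindent
{\sc Assumption [H5]}. {\it The density $p$ is positive and Lipschitz. If $r>1$, it has a gradient that is H\"older of order $r-1$.}

\medskip\noindent
{\sc Assumption [H6]}. {\it $K(0)>0$, and $K$ is even if $r>1$.}

\medskip
Every model of \cite{HP} satisfies [H1] and [H3]--[H5] with $r=s=1$. Our only additional requirement is then $K(0)>0$.

\subsection{Ergodicity and the invariant density}

Harris' theorem \cite{HM} states the following. Suppose that a Markov kernel $P$ satisfies $PV\le\gamma V+C$ with $V\ge0$ and $\gamma<1$, and is minorized by a nonzero measure on each sublevel set of $V$. Then it has a unique invariant law $\mu$, and
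\begin{equation}\label{harris}
\|P^k(x,\cdot)-\mu\|_{TV}\le C(1+V(x))e^{-ck}.
\end{equation}
Under [H1] and [H5] this applies to \eqref{model} with $V(x)=\|x\|$. By [H3] and Minkowski's inequality, the chain started at $0$ is bounded in $L^m$, so $\mu$ has a moment of order $m$.

Let $q=\lceil\log^2n\rceil$. For the stationary chain, large $n$, $k\le2n$ and functions $|\phi_j|\le n^3$,
\begin{equation}\label{var}
\Var\sum_{j<k}\phi_j(X_j)\le2q\sum_{j<k}\int\phi_j^2\,d\mu+1 .
\end{equation}
This follows from the Cauchy--Schwarz inequality at lags below $q$ and from \eqref{harris} at the other lags.

The law $\mu$ has the density $h=\int p(\cdot-f(t))\,\mu(dt)$, which also satisfies [H5]. Moreover
\begin{equation}\label{hreg}
|h(u+w)-h(u)|\le C\bigl(\|w\|\,h(u)^{1-1/r}+\|w\|^r\bigr).
\end{equation}
This is clear for $r=1$. For $r>1$, expand $h\ge0$ along a step of length $h(u)^{1/r}$ opposite to the gradient. This gives $\|\nabla h\|\le Ch^{1-1/r}$, and hence \eqref{hreg}.

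\section{Properties of the kernel estimator $\hf_n$}

Since $p$ is bounded, the size of a large prediction error does not matter. We therefore apply to $\pi_i$ the projection $\psi(u)=u/\max(1,\|u\|)$ onto the unit ball.

\begin{theorem}\label{T1}
Assume [H1], [H2] and that $p$ is uniformly continuous. Then $\sum_{i\le n}\|\psi(\pi_i)\|=o(n)$ a.s.
\end{theorem}

To state rates, put $\theta=m/(m+d)$ and
\begin{equation}\label{rho}
\rho_0=\min\Bigl\{\beta sr,\ \frac{(1-\beta d)r}2,\ (1-\beta d)\theta,\ \frac12\Bigr\},
\qquad \rho=\min\{\rho_0,\ \beta(s+r\theta)\}.
\end{equation}
Replacing $\theta$ by $1$ turns $\rho$ into $\check\rho=\min\{\beta sr,(1-\beta d)r/2,1/2\}$.

\begin{theorem}\label{T2}
Assume [H1]--[H6]. For every $\tau<\rho$,
\[
\sum_{i\le n}\|\psi(\pi_i)\|^r+\Bigl\|\sum_{i\le n}\psi(\pi_i)\Bigr\|=O(n^{1-\tau})\quad\text{a.s.}
\]
With $\chi_i\psi(\pi_i)$ in place of $\psi(\pi_i)$, this holds for every $\tau<\check\rho$.
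\end{theorem}

Both theorems are proved in Appendix B.

\section{Asymptotic properties of the KDE $\hp_n$}

We write $\sigma_n=(na_n^d)^{-1/2}$ and $\Sigma(y)=\|K\|_2^2\,p(y)/(1+\alpha d)$.

\subsection{Strong consistency}

\begin{theorem}\label{T3}
Assume [H1] and [H2]. For any $\alpha,\beta\in\,]0,1/d[$, we have $\|\hp_n-p\|_\infty\to0$ a.s.\ if and only if $p$ is uniformly continuous. The same holds for $\check p_n$.
\end{theorem}

This is the criterion that Schuster \cite{Sch} found for an observed sample. The next theorem is our main result.

\begin{theorem}\label{T4}
Assume [H1]--[H6]. On an extension of the probability space there are i.i.d.\ vectors $\eps_i^*$ with density $p$ such that $p_n^*(y)=n^{-1}\sum_{i=1}^nK_{a_i}(\eps_i^*-y)$ satisfies, for all $\tau<\rho$ and $\nu>0$,
\begin{equation}\label{approx}
\|\hp_n-p-(p_n^*-\E p_n^*)\|_\infty=O\bigl(a_n^r+n^{-\tau}+\sigma_n(\log n)^{-\nu}\bigr)\quad\text{a.s.}
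\end{equation}
In particular,
\begin{equation}\label{rate}
\|\hp_n-p\|_\infty=O\bigl(\sigma_n\sqrt{\log n}+a_n^r+n^{-\tau}\bigr)\quad\text{a.s.}
\end{equation}
Both statements hold for $\check p_n$ with $\check\rho$ in place of $\rho$.
\end{theorem}

The proofs are in Appendix C. For $r=s=1$ and the values $\beta<1/(2(d+1))$ allowed in \cite{HP}, we have $\rho=\beta$. The examples of \cite{HP} give exponents below $\beta/2$.

\subsection{Central limit theorem}

\begin{corollary}\label{C1}
Assume [H1]--[H6], $\alpha>1/(d+2r)$ and $(1-\alpha d)/2<\rho$. For distinct points $y_1,\dots,y_k$,
\begin{equation}\label{clt}
\sqrt{na_n^d}\,\bigl(\hp_n(y_j)-p(y_j)\bigr)_{j\le k}
\xrightarrow{\ \mathcal L\ }\mathcal N\bigl(0,\operatorname{diag}(\Sigma(y_j))\bigr).
\end{equation}
Moreover,
\begin{equation}\label{log}
\lim_{n\to\infty}\sqrt{\frac{na_n^d}{\log n}}\ \|\hp_n-p\|_\infty
=\|K\|_2\sqrt{\frac{2\alpha d\,\|p\|_\infty}{1+\alpha d}}\quad\text{a.s.}
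\end{equation}
The same holds for $\check p_n$ with $\check\rho$ in place of $\rho$.
\end{corollary}

\begin{proof}
For $\tau$ close to $\rho$, the right side of \eqref{approx} is $o(\sigma_n)$. Apply Lemma \ref{iid}.
\end{proof}

\subsection{Optimality of the exponent}

None of the exponents in \eqref{rate} can be improved, even at a single point.

\begin{theorem}\label{T5}
Let $K$ be even and satisfy [H2] and [H6]. For any admissible $d,m,s,r,\beta,(a_n)$ and any
\[
\tau>\min\{(1-\alpha d)/2,\ \alpha r,\ \rho\},
\]
there are a model satisfying [H1] and [H3]--[H5] and a point $y$ such that $n^\tau(\hp_n(y)-p(y))$ is not bounded in probability.
\end{theorem}

The proof is in Appendix D. We call $]1/(d+2r),1/d[$ the \emph{full range} of $\alpha$. It is the range in which the bias is negligible for an observed sample.

\begin{corollary}\label{C2}
Let $K$ be as in Theorem \ref{T5}, and consider all models satisfying [H1] and [H3]--[H5].
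\begin{enumerate}
\item[(a)] Let $s=1$. There is a $\beta$ for which \eqref{clt} holds in all these models on the full range if and only if $m\ge d$. One can then take $\beta=1/(d+2r)$.
\item[(b)] Let $s\ge d/(d+2r-2)$, which includes $s=1$, and let $\beta=1/(d+2s)$. Then $\check p_n$ satisfies \eqref{clt} and \eqref{log} on the full range, for every $d$ and every $m\ge2$.
\item[(c)] Let $a_n\sim(\log n/n)^{1/(d+2r)}$. If $s=1$, $r>1$, $m>d$ and $\beta$ is slightly above $1/(d+2r)$, then
\[
\|\hp_n-p\|_\infty=O\bigl((\log n/n)^{r/(d+2r)}\bigr)\quad\text{a.s.}
\]
The same holds for $\check p_n$, for every $m\ge2$, if $s>d/(d+2r-2)$ and $\beta=1/(d+2s)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The supremum of $(1-\alpha d)/2$ over the full range is $r/(d+2r)$. Since $m\ge d$ means $\theta\ge1/2$, substitution in \eqref{rho} shows that the exponent $\rho$ or $\check\rho$ is at least $r/(d+2r)$ in (a) and (b), and larger in (c). Apply Corollary \ref{C1} and \eqref{rate}. If $m<d$, then for every $\beta$,
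\[
\rho\le\min\{\beta r,(1-\beta d)\theta\}\le \frac r{d+r/\theta}<\frac r{d+2r}.
\]
So the full range contains an $\alpha$ with $(1-\alpha d)/2>\rho$, and Theorem \ref{T5} rules out \eqref{clt}.
\end{proof}

The rate in (c) is the minimax uniform rate for an observed sample \cite{Sto}.

\begin{example}
For a Gaussian noise and a Lipschitz $f$ satisfying [H1], $\hp_n$ attains the rate $(\log n/n)^{2/(d+4)}$. For $d=1$ the exponent is $2/5$, against less than $1/8$ in \cite{HP}.
\end{example}

\begin{example}
For the same $f$, let $p(x)$ be proportional to $(1+\|x\|^2)^{-\delta/2}$. Then $\hp_n$ is consistent for $\delta>d+1$. The rate of Example 1 is attained by $\check p_n$ for $\delta>d+2$, and by $\hp_n$ for $\delta>\max(d+2,2d)$.
\end{example}

\section{Conclusion}

No lower bound on the tails of the noise density is needed to estimate it. Heavy tails slow down $\hp_n$ through the exponent $m/(m+d)$, and trimming removes this effect. Our rates concern $s\le1$ and $r\le2$. Theorem \ref{T5} is a statement about $\hp_n$ and not a lower bound over all estimators. The CLT on the boundary $(1-\alpha d)/2=\rho$ is not settled here.

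\appendix
\section*{Appendix A}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

This appendix gathers three lemmas. We use Freedman's inequality \cite{Fre}: if a real martingale $W$ starts at $0$ and has increments bounded by $c$ up to time $n$, then
\[
\PP\Bigl(\max_{k\le n}|W_k|\ge t,\ \langle W\rangle_n\le v\Bigr)\le2\exp\Bigl(-\frac{t^2}{2(v+ct)}\Bigr).
\]

\begin{lemma}\label{unif}
Let $(W_n(z))_n$, $z\in\mathbb R^D$, be martingales starting at $0$. Suppose that the $n$th increment is bounded by $Ca_n^{-d}$ and that $W_n$ is $Cn^3$-Lipschitz in $z$. Let $T_n\subset\{\|z\|\le2n^2\}$ and $\eta_n=n^{o(1)}$ be deterministic. If a.s.\ $\sup_{T_n}\langle W(z)\rangle_n\le\eta_nn^2\sigma_n^2$ for large $n$, then a.s., for large $n$,
\[
\sup_{T_n}|W_n|\le C_D\,n\sigma_n\sqrt{\eta_n\log n},
\]
where $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
Replacing $T_n$ by an $n^{-3}$-net with $O(n^{5D})$ points costs $O(1)$. Take $v=\eta_nn^2\sigma_n^2$ and $t^2=4(5D+2)v\log n$, so that $a_n^{-d}t=o(v)$. Freedman's bound is then at most $2n^{-5D-2}$ at each point of the net. Conclude by the Borel--Cantelli lemma.
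\end{proof}

The increment and Lipschitz conditions hold for all the kernel sums below, because $\alpha(d+1)<2$. These sums are also harmless for $\|y\|>n^2$. Indeed, by \eqref{stab} or its analogue for an integrable i.i.d.\ sample, their first $n$ kernel terms a.s.\ vanish there for large $n$. Each conditional mean is then at most $Ca_n^{-d}\PP(\|\eps_1\|>n^2/2)\le C/n$. So the centered sums are $O(1)$ there, and we may take suprema over all $y\in\Rd$.

The second lemma concerns an observed sample. Its CLT is classical, and its second part is the recursive analogue of the law of the logarithm in \cite{GG}.

\begin{lemma}\label{iid}
Assume [H2], and let $(\eps_i^*)$ be i.i.d.\ and integrable with a uniformly continuous density $p$. Then \eqref{clt} and \eqref{log} hold with $p_n^*-\E p_n^*$ in place of $\hp_n-p$.
\end{lemma}

\begin{proof}
Put $W_n^*=n(p_n^*-\E p_n^*)$. Since $\sum_{i\le n}a_i^{-d}\sim na_n^{-d}/(1+\alpha d)$, we have $\Var W_n^*(y)=n^2\sigma_n^2(\Sigma(y)+o(1))$ uniformly in $y$. The summands are uniformly $o(n\sigma_n)$, and covariances at distinct points are $O(n)$. Lindeberg's theorem gives the CLT.

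Let $\ell_n=n\sigma_n(2\alpha d\,\|\Sigma\|_\infty\log n)^{1/2}$ and $\eta\in\,]0,1[$. In this proof $C$ does not depend on $\eta$. As $p$ vanishes at infinity, Lemma \ref{unif} gives a ball $\B$ outside which $|W_n^*|\le C\eta\ell_n$ eventually. If $y,y'\in\B$ and $\|y-y'\|\le\eta a_n$, the variance of $W_n^*(y)-W_n^*(y')$ is at most $C\eta^2n^2\sigma_n^2$. So all these differences are also eventually at most $C\eta\ell_n$.

Take $n_l=\lfloor(1+\eta)^l\rfloor$ and an $\eta a_{n_l}$-net of $\B$ with $n_l^{\alpha d+o(1)}$ points. By Freedman's inequality, the probability that $|W_n^*|>(1+\eta)\ell_{n_l}$ somewhere on the net for some $n\le n_l$ is at most $n_l^{-2\eta\alpha d+o(1)}$. This is summable in $l$. Letting $\eta\to0$ gives $\limsup\|W_n^*\|_\infty/\ell_n\le1$ a.s.

For the lower bound, choose $n^{\alpha d+o(1)}$ points $y_j$ with $\Sigma(y_j)\ge(1-\eta)\|\Sigma\|_\infty$, such that the functions $K_{a_i}(\cdot-y_j)$ have disjoint supports for each $i>\eta n$. Put $Y_j=W_n^*(y_j)-W^*_{\lfloor\eta n\rfloor}(y_j)$.

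A nonnegative vector with at most one nonzero coordinate is negatively associated, since two increasing functions of disjoint coordinates that vanish at $0$ have product zero. Negative association is preserved by independent unions and by increasing functions of disjoint blocks \cite{JP}. Hence $\PP(\bigcap_j\{Y_j\le t_j\})\le\prod_j\PP(Y_j\le t_j)$.

Kolmogorov's lower bound \cite[Lemma 8.1]{LT} concerns a sum $Y$ of independent centered terms bounded by $c$, with variance $v$. It gives $\PP(Y>t\sqrt v)\ge e^{-(1+o(1))t^2/2}$ when $t\to\infty$ and $tc/\sqrt v\to0$. Take $t^2=2(1-\eta)\alpha d\log n$. The probability that $Y_j\le t\sqrt{\Var Y_j}$ for all $j$ is at most $\exp(-n^{\eta\alpha d+o(1)})$, which is summable. Now
\[
\Var Y_j=n^2\sigma_n^2\bigl((1-\eta^{1+\alpha d})\Sigma(y_j)+o(1)\bigr),
\]
and $\|W^*_{\lfloor\eta n\rfloor}\|_\infty\le2\sqrt\eta\,\ell_n$ eventually by the upper bound. Let $\eta\to0$.
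\end{proof}

\begin{lemma}\label{couple}
On an extension of the probability space there are a filtration $\G_i\supset\F_i$ and adapted vectors $\eps_i^*$ with the following properties. Given $\G_{i-1}$, the vectors $\he_i$ and $\eps_i^*$ have the densities $p(\cdot+\pi_{i-1})$ and $p$. With $\delta_i=\|p(\cdot+\pi_{i-1})-p\|_\infty$,
\[
\E\bigl[(\phi(\he_i)-\phi(\eps_i^*))^2\mid\G_{i-1}\bigr]\le2\delta_i\|\phi\|_2^2\qquad(\phi\in L^2).
\]
In particular the $\eps_i^*$ are i.i.d.
\end{lemma}

\begin{proof}
We apply the classical maximal coupling at each step. Let $U_i,U_i'$ be independent uniform variables, independent of the model. Put $\G_i=\F_i\vee\sigma(U_j,U_j':j\le i)$ and $g_i=p(\cdot+\pi_{i-1})$.

If $U_ig_i(\he_i)\le p(\he_i)$, set $\eps_i^*=\he_i$. Otherwise use $U_i'$ to draw $\eps_i^*$ from the density proportional to $(p-g_i)_+$. On the first event both vectors have the conditional subdensity $\min(g_i,p)$. On the second they have the subdensities $(g_i-p)_+$ and $(p-g_i)_+$. So $\eps_i^*$ has conditional density $p$, and the expectation is at most $2\int\phi^2|g_i-p|$.
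\end{proof}

\section*{Appendix B}
\setcounter{section}{2}\setcounter{equation}{0}

This appendix treats the prediction errors. Put $e_n=\hf_n-f$, $L_j(x)=K_{b_j}(X_j-x)$ and
\[
H_n=\sum_{j=1}^{n-1}L_j,\qquad M_n=\sum_{j=1}^{n-1}L_j\eps_{j+1},\qquad
Q_n(x)=\sum_{j=1}^{n-1}L_j(x)(f(X_j)-f(x)).
\]
Then $H_ne_n=M_n+Q_n$. Given $\F_{i-1}$, the vector $X_i$ has the bounded density $p_i=p(\cdot-f(X_{i-1}))$. Since $\pi_i=e_{i-1}(X_i)$ unless $\|X_i-X_{i-1}\|\le Cb_{i-1}$,
\begin{equation}\label{last}
\PP\bigl(\pi_i\ne e_{i-1}(X_i)\mid\F_{i-1}\bigr)\le Cb_i^d .
\end{equation}

\paragraph{Proof of Theorem \ref{T1}.}
We use the martingale strong law: an adapted sequence $(Z_j)$ with $\sum j^{-2}\E\|Z_j\|^2<\infty$ has partial sums a.s.\ within $o(n)$ of their compensator.

Fix a Lebesgue point $x$ of $f$, and put $G_n=\sum_{i\le n}p_i(x)$. We have $\E L_j^2\le Cj^{\beta d}$. The conditional means of $L_j$ and of $L_j\|f(X_j)-f(x)\|$ are $p_j(x)+o(1)$ and $o(1)$. So $H_n=G_n+o(n)=O(n)$ and $Q_n=o(n)$ a.s.

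Let $\eps_{j+1}'=\eps_{j+1}\ind\{\|\eps_{j+1}\|\le j^{1-\beta d}\}$. Exchanging sum and expectation gives
\begin{gather*}
\sum_j\PP(L_j\eps_{j+1}\ne L_j\eps'_{j+1})\le C\sum_jj^{-\beta d}\,\PP(\|\eps_1\|>j^{1-\beta d})\le C\,\E\|\eps_1\|,\\
\sum_jj^{-2}\E\|L_j\eps'_{j+1}\|^2\le C\sum_jj^{\beta d-2}\,\E\|\eps'_{j+1}\|^2\le C\,\E\|\eps_1\|.
\end{gather*}
As $\E\eps'_{j+1}\to0$ and $H_n=O(n)$, it follows that $M_n=o(n)$ a.s.

Thus, for each $\eta>0$, $e_{i-1}(x)\to0$ along the indices with $G_i>\eta i$. The other indices satisfy $\sum_{i\le n}p_i(x)\ind\{G_i\le\eta i\}\le\eta n$, as one sees from the last of them. Therefore $n^{-1}\sum_{i\le n}p_i(x)\|\psi(e_{i-1}(x))\|\to0$ a.s.

This holds for almost every $x$. By Fubini's theorem and dominated convergence, it can be integrated over $\{\|x\|\le t\}$. The strong law and \eqref{last} then give $\sum_{i\le n}\ind\{\|X_i\|\le t\}\|\psi(\pi_i)\|=o(n)$ a.s. The other terms contribute at most $t^{-1}\sum_{i\le n}\|X_i\|$. Use \eqref{stab} and let $t\to\infty$. \qed

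\paragraph{Proof of Theorem \ref{T2}.}
The vector $X_1$ has a density and $h>0$. So the law of $(X_i)_{i\ge1}$ is absolutely continuous with respect to the stationary law, and we may assume stationarity.

Let $n$ be large, $I=\{n+1,\dots,2n\}$, $b=b_n$ and $N=nb^d$. We write $u\preceq w$ for $u\le n^{o(1)}w$, uniformly in the other indices. The two statements are proved together, with these conventions.
\begin{itemize}
\item Plain case: $\chi_i=1$, $R=N^{1/(m+d)}$ and $\B_i=\{\|x\|\le R\}$.
\item Trimmed case: $\theta=1$, $R=v_{2n}=n^{o(1)}$ and $\B_i=\{\|x\|\le v_i\}$.
\end{itemize}
In both cases $R^d/N\preceq N^{-\theta}$ and $\PP(\chi_i=1,X_i\notin\B_i)\le CN^{-\theta}$ for $i\in I$. Also $b^{2s}+N^{-\theta}\le2n^{-\rho_0}$.

For $k\in[n/2,2n]$, define the deterministic functions
\[
\bar h=\frac{\E H_k}{k-1},\qquad g=\frac h{\bar h},\qquad \lambda=b^d\,\E H_k,\qquad \bar e_k=\frac{\E Q_k}{\E H_k}.
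\]
By [H4], $\bar e_k$ is bounded uniformly in $k$.

\medskip\noindent\emph{Step 1: covering.}
Partition $\Rd$ into cubes $\Delta$ of side $cb$. Since $K(0)>0$, for small $c$ we have $K_{b_j}(u-x)\ge cb^{-d}$ when $u,x\in\Delta$ and $n/4\le j<k$. So $\bar h\ge cb^{-d}\mu(\Delta)$ on $\Delta$, and $\int_\Delta g\le Cb^d$. Consequently, for $u\in\Rd$, $j<k$ and $t\ge1$,
\begin{equation}\label{cover}
\int K_{b_j}(u-x)g(x)\,dx\le C,\qquad \int_{\|x\|\le t}\frac{d\mu}\lambda\le\frac{Ct^d}N .
\end{equation}
Jensen's inequality gives $\|\bar e_k\|^2\le C\sum_{j<k}b_j^{2s}\,\E L_j/\E H_k$. By the first bound in \eqref{cover},
\begin{equation}\label{bias2}
\int\|\bar e_k\|^2d\mu\le\frac Cn\sum_{j<k}b_j^{2s}\preceq b^{2s}+\frac1n .
\end{equation}

\medskip\noindent\emph{Step 2: linearization.}
Put $U=H_k/\E H_k-1$, $V=(M_k+Q_k)/\E H_k-\bar e_k$ and $\Lambda=\{\lambda\ge1\}$. We have $L_j\le Cb^{-d}$. By \eqref{var} and the orthogonality of the terms of $M_k$, $\E(U^2+\|V\|^2)\le Cq/\lambda$ on $\Lambda$. Moreover,
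\[
\|\psi(e_k)\|^2+\|\psi(e_k)-\bar e_k-V\|\le C\bigl(\|\bar e_k\|^2+U^2+\|V\|^2\bigr).
\]
Indeed, if $|U|$ and $\|\bar e_k+V\|$ are at most $1/2$, then $\psi(e_k)=(\bar e_k+V)/(1+U)$. Otherwise the left side is at most $2+\|\bar e_k+V\|$, while $U^2+\|\bar e_k+V\|^2\ge1/4$.

On $\Lambda$, the event $H_k<1$ forces $|U|\ge1/2$. Off $\Lambda$ we use boundedness. Thus, at every point,
\begin{equation}\label{lin}
\PP(H_k<1)+\E\|\psi(e_k)\|^2+\E\|\psi(e_k)-\bar e_k-V\ind_\Lambda\|\le C\bigl(\|\bar e_k\|^2+q/\lambda\bigr).
\end{equation}
By Step 1, the $\mu$-integral of the right side over $\B_i$ is $\preceq n^{-\rho_0}$.

Split $\B_i$ into the unit ball and $O(\log n)$ dyadic shells. On a piece of radius $t$, H\"older's inequality and \eqref{cover} give
\[
\int\lambda^{-r/2}d\mu\le Ct^{-m(1-r/2)}(t^d/N)^{r/2}.
\]
This bound is largest at $t=1$ or $t=R$, so it is $\preceq N^{-r/2}+N^{-\theta}$. With \eqref{bias2}, \eqref{lin} and Jensen's inequality, we get
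\begin{equation}\label{int1}
\E\int_{\B_i}\|\psi(e_k)\|^rd\mu\preceq n^{-\rho_0}.
\end{equation}

Next,
\[
\int_{\B_i\cap\Lambda}V\,d\mu=\frac1{k-1}\sum_{j<k}\bigl(\phi_j(X_j)\eps_{j+1}+\tilde\phi_j(X_j)-\E\tilde\phi_j(X_j)\bigr).
\]
Here $\phi_j(u)=\int_{\B_i\cap\Lambda}K_{b_j}(u-x)g(x)\,dx$, and $\tilde\phi_j$ has the extra factor $f(u)-f(x)$ in the integrand. Both are uniformly bounded by \eqref{cover}. By \eqref{var} and orthogonality, the $L^2$ norm of this average is $\preceq n^{-1/2}$. Hence
\begin{equation}\label{int2}
\E\Bigl\|\int_{\B_i}(\psi(e_k)-\bar e_k)\,d\mu\Bigr\|\preceq n^{-\rho_0}.
\end{equation}

\medskip\noindent\emph{Step 3: removing the recent observations.}
Let $\pi_i'=e_{i-q}(X_i)$. By \eqref{harris}, the law of $X_i$ given $\F_{i-q}$ is at expected total variation distance $O(e^{-cq})$ from $\mu$. Consider the event
\[
E_i=\Bigl\{X_i\in\B_i,\ \|\pi_i'\|\le1,\ H_{i-q}(X_i)\ge1,\ \max_{i-q<j\le i}\|\eps_j\|\le b^{-d}\Bigr\}.
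\]
By \eqref{lin} and $\PP(\|\eps_1\|>b^{-d})\le Cb^{2d}$, we have $\PP(\{X_i\in\B_i\}\setminus E_i)\preceq n^{-\rho_0}$. Put $w_j=L_j/\max(1,H_{j+1})$. On $E_i$,
\begin{align*}
\|\pi_i-\pi_i'\|&=\Bigl\|\sum_{j=i-q}^{i-1}\frac{L_j(X_i)}{H_i(X_i)}\bigl(\eps_{j+1}+f(X_j)-f(X_i)-\pi_i'\bigr)\Bigr\|\\
&\le Cb^{-d}\sum_{j=i-q}^{i-1}w_j(X_i).
\end{align*}
The function $w_j$ is $\F_j$-measurable, and pointwise
\[
\sum_{j<2n}w_j\le\int_0^{H_{2n}}\frac{dt}{\max(1,t)}\le C\log n .
\]
Conditioning on $\F_{i-1}$ and using $p_i\le C$, we obtain
\[
\sum_{i\in I}\E\bigl[\ind_{E_i}\|\pi_i-\pi_i'\|\bigr]\le Cqb^{-d}R^d\log n\preceq nN^{-\theta}.
\]
Therefore $Z_i=\ind_{\B_i}(X_i)\psi(\pi_i')$ satisfies $\sum_{i\in I}\E\|\chi_i\psi(\pi_i)-Z_i\|\preceq n^{1-\rho_0}$.

Along each residue class modulo $q$, the vectors $Z_i-\E[Z_i\mid\F_{i-q}]$ are bounded martingale differences. By Doob's inequality, their largest partial sum over $I$ has expected norm $O(\sqrt{qn})$. Together with \eqref{int1} and \eqref{int2}, this proves
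\begin{gather}
\E\sum_{i\in I}\chi_i\|\psi(\pi_i)\|^r\preceq n^{1-\rho_0},\label{S1}\\
\E\max_{l\in I}\Bigl\|\sum_{n<i\le l}\Bigl(\chi_i\psi(\pi_i)-\int_{\B_i}\bar e_{i-q}\,d\mu\Bigr)\Bigr\|\preceq n^{1-\rho_0}.\label{S2}
\end{gather}

\medskip\noindent\emph{Step 4: cancellation of the bias when $r>1$.}
Write $\B=\B_i$. We show that
\begin{equation}\label{S3}
\Bigl\|\int_\B\bar e_k\,d\mu\Bigr\|\preceq n^{-\rho}.
\end{equation}
The integral is the average over $j<k$ of
\[
T_j=\int_\B\int_{\Rd}K_{b_j}(u-x)(f(u)-f(x))\,h(u)g(x)\,du\,dx.
\]
By \eqref{cover}, the part $u\notin\B$ is at most $Cb_j^s\,\mu\{0<\operatorname{dist}(u,\B)\le Cb_j\}$. This is $O(N^{-\theta})$ in the plain case and $\preceq b_j^{s+1}$ in the trimmed case.

Since $K$ is even, $K_{b_j}(u-x)(f(u)-f(x))\min(h(u),h(x))$ is antisymmetric and has integral zero on $\B^2$. After subtracting it, the part $u\in\B$ is at most $Cb_j^s\int_\B J\,d\mu$, where
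\[
J(u)=\int K_{b_j}(u-x)\,\bigl|g(x)-\min(1,h(x)/h(u))\bigr|\,dx\le C .
\]
Define $\bar b$ by $\bar b^r=(k-1)^{-1}\sum_{l<k}b_l^r$, so that $\bar b\preceq b+n^{-1/r}$. Put $z=(b_j+\bar b)h(u)^{-1/r}$. If $z\le1$ and $\|x-u\|\le Cb_j$, then \eqref{hreg} shows that $h(x)$ and $\bar h(x)$ both equal $h(u)(1+O(z))$. Hence $J(u)\le C\min(1,z)\le Cz^\kappa$, with $\kappa=\min(1,r\theta)$.

We also have $\int_\B h^{1-\kappa/r}\preceq1$. In the trimmed case this holds because $h$ is bounded. In the plain case a shell of radius $t$ contributes at most $Ct^{-m(1-\kappa/r)+d\kappa/r}\le C$, because $\kappa/r\le\theta$.

So $\|T_j\|\preceq b_j^s(b_j+\bar b)^\kappa+N^{-\theta}$. The average is $\preceq b^{s+\kappa}+n^{-\kappa/r}+N^{-\theta}$. This gives \eqref{S3}, since $s+1\ge sr$ and $\kappa/r\ge\min(1/2,\theta)$.

\medskip
Finally, apply Markov's inequality and the Borel--Cantelli lemma along the powers of two. Use \eqref{S1} alone if $r=1$, and \eqref{S1}--\eqref{S3} if $r>1$. \qed

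\section*{Appendix C}
\setcounter{section}{3}\setcounter{equation}{0}

This appendix proves Theorems \ref{T3} and \ref{T4}. Let $\tilde p_n$ be either estimator, with $\chi_i=1$ for $\hp_n$, and put $S_n=\sum_{i=1}^n\chi_{i-1}$. By \eqref{stab}, for every $\nu$,
\begin{equation}\label{Sn}
n-S_n\le\sqrt n+1+v_{\lfloor\sqrt n\rfloor}^{-1}\sum_{i\le n}\|X_i\|=o\bigl(n(\log n)^{-\nu}\bigr)\quad\text{a.s.}
\end{equation}
Take $(\eps_i^*)$ from Lemma \ref{couple}. Then
\begin{equation}\label{dec}
S_n(\tilde p_n-p)=W_n^*+W_n+B_n .
\end{equation}
Here $W_n^*=n(p_n^*-\E p_n^*)$. The martingale $W_n(y)$ is the sum of the terms $\chi_{i-1}K_{a_i}(\he_i-y)-K_{a_i}(\eps_i^*-y)$, each centered given $\G_{i-1}$. The last term is
\[
B_n(y)=\sum_{i=1}^n\chi_{i-1}\int K(t)\bigl(p(y+\pi_{i-1}+a_it)-p(y)\bigr)dt .
\]
If $p$ is bounded, Lemma \ref{couple} gives
\begin{equation}\label{bracket}
\sup_y\langle W(y)\rangle_n\le Ca_n^{-d}\sum_{i=1}^n(\chi_{i-1}\delta_i+1-\chi_{i-1}).
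\end{equation}

\paragraph{Proof of Theorem \ref{T3}.}
A uniform limit of continuous functions with compact support is uniformly continuous. This proves necessity. Conversely, a uniformly continuous density is bounded. Lemmas \ref{unif} and \ref{iid} then give $\|W_n\|_\infty+\|W_n^*\|_\infty=O(n\sigma_n\sqrt{\log n})=o(n)$ a.s. Theorem \ref{T1} and uniform continuity give $\|B_n\|_\infty=o(n)$ a.s. Conclude with \eqref{Sn} and \eqref{dec}. \qed

\paragraph{Proof of Theorem \ref{T4}.}
By [H5], $\delta_i\le C\|\psi(\pi_{i-1})\|$. Theorem \ref{T2}, Jensen's inequality and \eqref{Sn} show that the right side of \eqref{bracket} is a.s.\ $o(n^2\sigma_n^2(\log n)^{-\nu})$ for every $\nu$. By Lemma \ref{unif}, $\|W_n\|_\infty=O(n\sigma_n(\log n)^{-\nu})$ a.s.\ for every $\nu$.

By [H5] and [H6], uniformly in $y$ and $u$,
\begin{equation}\label{taylor}
\int K(t)p(y+u+at)\,dt=p(y)+\nabla p(y)\cdot\psi(u)+O\bigl(a^r+\|\psi(u)\|^r\bigr),
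\end{equation}
where the gradient term is omitted if $r=1$. Regular variation gives $\sum_{i\le n}a_i^r=O(na_n^r+\sqrt n)$. So Theorem \ref{T2} yields $\|B_n\|_\infty=O(na_n^r+n^{1-\tau})$ a.s. Divide \eqref{dec} by $S_n$, and use \eqref{Sn} and Lemma \ref{iid}. \qed

\section*{Appendix D}
\setcounter{section}{4}\setcounter{equation}{0}

This appendix proves Theorem \ref{T5} by means of two stationary models. We keep the notation of the plain case of Appendix B. Let $\mathbf u$ be the first basis vector, $\omega_l=2^{l!}$ and $c_l=l^{-2}\omega_l^{-s}$. Both $l$ and $\omega_{l-1}$ are $\omega_l^{o(1)}$. Put $\rho_1=\min\{(1-\alpha d)/2,\alpha r,\rho_0\}<1/2$.

\paragraph{First case: $\tau>\rho_1$.}
Take
\[
p(x)=\frac{c\,(1+\|x\|^r)^{-(m+d)/r}}{\log^2(e+\|x\|^r)},\qquad
f(x)=\Bigl(3+\sum_{l\ge1}c_l\cos(\omega_lx_1)\Bigr)\mathbf u .
\]
Assumptions [H1] and [H3]--[H5] hold, and $1\le\|f\|\le5$. The ratios $p_i/p$ and $h/p$ lie between two positive constants. Moreover $p(0)-p(u)\ge c\|\psi(u)\|^r$.

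Since $K$ is even and $\max_\pm\|u\pm w\|\ge\max(\|u\|,\|w\|)$, the decomposition \eqref{dec} gives
\[
\hp_n(0)-p(0)\le\frac{W_n^*(0)+W_n(0)}n-c\,(a_n^r+D_n),\qquad D_n=\frac1n\sum_{i<n}\|\psi(\pi_i)\|^r .
\]
By Appendix C and Lemma \ref{iid}, the first term on the right is below $-\sigma_n$ with a probability that has a positive limit. This settles the cases $\tau>(1-\alpha d)/2$ and $\tau>\alpha r$. In the other cases it suffices to show that $n^\tau D_n\to\infty$ in probability along a subsequence.

\medskip\noindent\emph{Suppose that $\tau>(1-\beta d)\theta$.}
Let $\xi=\PP(\|\eps_1\|>R)=N^{-\theta+o(1)}$, so that $n\xi\to\infty$. The number of indices $1\le i<n$ with $\|X_i\|>R$ stochastically dominates a binomial variable with parameters $n-1$ and $c\xi$.

Uniformly in $\|x\|>R$, we have $\PP(H_n(x)\ne0)\le CNp(x)=o(1)$. As $H_i\le H_n$ and $H_i$ is $\F_{i-1}$-measurable, the expected number of these indices with $H_i(X_i)\ne0$ is $o(n\xi)$. For all the others, $\|\pi_i\|=\|f(X_i)\|\ge1$. So $D_n\ge c\xi$ with probability tending to one.

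\medskip\noindent\emph{Suppose that $\tau/r>\tau'>\min\{\beta s,(1-\beta d)/2\}$.}
Fix $x$. By \eqref{var}, as $k\to\infty$, in probability,
\[
\frac{H_k}k\to h(x),\qquad \frac{b_k^d}k\sum_{j<k}L_j^2\to \frac{h(x)\|K\|_2^2}{1+\beta d}.
\]
Also $\bar e_k(x)=O(b_k^s)$. So, again by \eqref{var}, the centered vector $Q_k-\bar e_kH_k$ has variance $o(kb_k^{-d})$. The martingale $M_k$ satisfies Lindeberg's condition, because $L_j\le Cb_k^{-d}$, $kb_k^d\to\infty$ and $\E\|\eps_1\|^2<\infty$. By the martingale CLT,
\begin{equation}\label{ptclt}
\sqrt{kb_k^d}\,\bigl(e_k(x)-\bar e_k(x)\bigr)\ \text{has a nondegenerate Gaussian limit.}
\end{equation}

Take $n=\lfloor(\omega_l/l)^{1/\beta}\rfloor$, so that $c_l=n^{-\beta s+o(1)}$. Uniformly in $k\in[n/4,n]$,
\begin{equation}\label{ptbias}
\bar e_k(x)=-c_l\bigl(\cos(\omega_lx_1)+o(1)\bigr)\mathbf u .
\end{equation}
To see this, write $\E Q_k=\sum_{j<k}\int K(t)(f(x+b_jt)-f(x))h(x+b_jt)\,dt$ and treat the frequencies separately.
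\begin{itemize}
\item Those below $\omega_l$ contribute at most $n^{o(1)}\sum_{j<k}b_j^2=o(nc_l)$, since $K$ is even and $h$ is Lipschitz.
\item Those above $\omega_l$ contribute $O(nc_{l+1})=o(nc_l)$.
\item At $\omega_l$, integration by parts bounds $\int K(t)h(x+b_jt)\cos(\omega_l(x_1+b_jt_1))\,dt$ by $C/(\omega_lb_j)\le C/l$. The remaining term is $-c_l\cos(\omega_lx_1)\,\E H_k$.
\end{itemize}

For $n/2\le i<n$, \eqref{last} gives
\[
\PP(\|\pi_i\|\le n^{-\tau'})\le Cb^d+C\int\PP\bigl(\|e_{i-1}(x)\|\le n^{-\tau'}\bigr)p(x)\,dx .
\]
If $\tau'>(1-\beta d)/2$, the integrand tends to zero by \eqref{ptclt}. Otherwise $\beta s<\tau'\le(1-\beta d)/2$. Then \eqref{ptclt} and \eqref{ptbias} bound the probability in the integrand by $\ind\{|\cos\omega_lx_1|\le\eta\}+o(1)$, for any $\eta>0$. The integral of this indicator against $p$ has upper limit $O(\eta)$.

In both situations $\PP(\|\pi_i\|\le n^{-\tau'})\to0$ uniformly in $i$. By Markov's inequality, $D_n\ge cn^{-r\tau'}$ with probability tending to one along the subsequence.

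\paragraph{Second case: $\rho<\tau\le\rho_1$.}
Now $\rho=\beta(s+r\theta)<\beta sr$, so $r>1$. Let $R_l=\omega_l^{r/(m+d)}$ and $\gamma_l=l^{-2}\omega_l^{-r}$. Choose smooth radial functions $\varphi,\tilde\varphi\ge0$. The first has compact support in $\Rd\setminus\{0\}$ and equals $1$ for $1\le\|x\|\le4$. The second is nonzero and supported in $2\le\|x\|\le3$. For $0<\eta<1/2$, take
\begin{align*}
p(x)&=c_*\Bigl(e^{-\|x\|^2}+\sum_{l\ge l_0}\gamma_l\,\varphi(x/R_l)(1+\eta\cos\omega_lx_1)\Bigr),\\
f(x)&=\sum_{l\ge l_0}c_l\,\tilde\varphi(x/R_l)\cos(\omega_lx_1)\,\mathbf u,
\end{align*}
where $c_*$ normalizes $p$. Assumptions [H1] and [H3]--[H5] hold; for [H3], note that $\gamma_lR_l^{m+d}=l^{-2}$.

For large $l_0$ we have $\mu(f\ne0)\le1/4$, and $\nabla p(\mathbf u)$ is a nonzero multiple of $\mathbf u$. Then $z_l=\int e^{-\mathrm i\omega_lf\cdot\mathbf u}\,d\mu$ has real part at least $1/2$. Put $\zeta_l(x)=\operatorname{Re}(z_le^{\mathrm i\omega_lx_1})$. Uniformly within any fixed distance of the shell $2R_l\le\|x\|\le3R_l$,
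\[
h=c_*\gamma_l\bigl(1+\eta\zeta_l+o(1)\bigr).
\]

Take $n=\lfloor(\omega_l/t_0)^{1/\beta}\rfloor$ and $k\in[n/2,2n]$. Put $\bar K=(k-1)^{-1}\sum_{j<k}K_{b_j}$ and $\xi_k=\int\bar K(u)\cos(\omega_lu_1)\,du$. Since $1-\xi_k\le Ct_0$, we can fix $t_0>0$ so that $\xi_k\ge1/2$. Also $\xi_k\le1-c$, because a fixed proportion of the numbers $\omega_lb_j$ lie in a compact subset of $]0,\infty[$. These constants do not depend on $\eta$.

We have $\bar h=\bar K*h$ and $\int\bar K*(hf)=\int hf$. Therefore
\[
\int\bar e_k\,d\mu=\int\bigl(\bar K*(hf)\bigr)\,(g-1).
\]
Keeping $h$ fixed, we split $f$ into the terms of its series.
\begin{itemize}
\item The terms of index below $l$ are supported in a ball of radius $n^{o(1)}$. As $\bar h\,|g-1|=|h-\bar h|\le C\bar b^r$, they contribute $\preceq b^r+1/n\preceq n^{-\rho_1}$.
\item The terms of index above $l$ contribute $O(c_{l+1})=O(1/n)$.
\item For the term of index $l$, the convolution is supported near the shell. There it equals $c_*\gamma_lc_l\bigl(\xi_k\tilde\varphi(x/R_l)\cos\omega_lx_1+O(\eta)+o(1)\bigr)\mathbf u$, while $g-1=\eta(1-\xi_k)\zeta_l+O(\eta^2)+o(1)$.
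\end{itemize}
So the term of index $l$ contributes
\[
c_*\gamma_lc_lR_l^d\Bigl(\frac\eta2\,\xi_k(1-\xi_k)\operatorname{Re}z_l\int\tilde\varphi+O(\eta^2)+o(1)\Bigr)\mathbf u .
\]
Fix $\eta$ small. Since $\gamma_lc_lR_l^d=n^{-\rho+o(1)}$, we obtain $\mathbf u\cdot\int\bar e_k\,d\mu\ge n^{-\rho+o(1)}$ uniformly in $k$. Restricting the integral to $\B_i$ changes it by $O(N^{-\theta})$.

Let $y=\mathbf u$ and $Y_n=n(\hp_n(y)-p(y))$. The martingale part of $Y_{2n+1}-Y_{n+1}$ has $L^2$ norm $O(n\sigma_n)$. By \eqref{taylor}, \eqref{S1} and \eqref{S2},
\[
\E\Bigl|Y_{2n+1}-Y_{n+1}-\nabla p(y)\cdot\sum_{i\in I}\int_{\B_i}\bar e_{i-q}\,d\mu\Bigr|\preceq n^{1-\rho_1}.
\]
Hence $|Y_{2n+1}-Y_{n+1}|\ge n^{1-\rho+o(1)}$ with probability tending to one along the subsequence. As $\tau>\rho$, the sequence $n^{\tau-1}Y_n$ is not bounded in probability. \qed

\begin{thebibliography}{99}
\bibitem{Dev} L. Devroye, T. Felber, M. Kohler and A. Krzy\.zak, $L_1$-consistent estimation of the density of residuals in random design regression models, \emph{Statist. Probab. Lett.} 82 (2012).
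\bibitem{DW} L. Devroye and T. J. Wagner, Distribution-free consistency results in nonparametric discrimination and regression function estimation, \emph{Ann. Statist.} 8 (1980).
\bibitem{Efr} S. Efromovich, Estimation of the density of regression errors, \emph{Ann. Statist.} 33 (2005).
\bibitem{Fre} D. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975).
\bibitem{GG} E. Gin\'e and A. Guillou, Rates of strong uniform consistency for multivariate kernel density estimators, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 38 (2002).
\bibitem{GW1} L. Gy\"orfi and H. Walk, Strongly consistent density estimation of regression residual, Oberwolfach Preprint 2012-07.
\bibitem{GW2} L. Gy\"orfi and H. Walk, Rate of convergence of the density estimation of regression residual, \emph{Stat. Risk Model.} 30 (2013).
\bibitem{HM} M. Hairer and J. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Birkh\"auser, 2011.
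\bibitem{HP} N. Hilgert and B. Portier, Strong uniform consistency and asymptotic normality of a kernel based error density estimator in functional autoregressive models, \emph{Stat. Inference Stoch. Process.} 15 (2012); arXiv:0905.2327.
\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, \emph{Ann. Statist.} 11 (1983).
\bibitem{Kato} K. Kato, Estimation of the innovation density in nonlinear autoregressive models with applications, Technical Report 09-05, Hiroshima University, 2009.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.
\bibitem{Lie} E. Liebscher, Estimating the density of the residuals in autoregressive models, \emph{Stat. Inference Stoch. Process.} 2 (1999).
\bibitem{MSW} U. U. M\"uller, A. Schick and W. Wefelmeyer, Estimating the innovation distribution in nonparametric autoregression, \emph{Probab. Theory Related Fields} 144 (2009).
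\bibitem{Samb} R. Samb, Nonparametric kernel estimation of the error density, arXiv:1108.1945.
\bibitem{Sch} E. F. Schuster, Estimation of a probability density function and its derivatives, \emph{Ann. Math. Statist.} 40 (1969).
\bibitem{Sto} C. J. Stone, Optimal uniform rate of convergence for nonparametric estimators of a density function or its derivatives, in \emph{Recent Advances in Statistics}, Academic Press, 1983.
\end{thebibliography}

\end{document}
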